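# A tight lower bound for the descent modified Polak–Ribière–Polyak method with Armijo-type line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhou and Li (2006) combined a modified Polak–Ribière–Polyak (MPRP) direction with backtracking under the test $f(x+\alpha d)\le f(x)-\delta\alpha^2\|d\|^2$. We determine the worst-case iteration count of this method on $\mu$-strongly convex functions of $n\ge3$ variables with $L$-Lipschitz gradient. We assume $L\ge C\max\{1,\mu\}$, where $C$ depends only on the backtracking factor. Reducing the error by a factor $\zeta\le1/4$ then takes $\Theta\big(L^2(\delta\mu)^{-1}\log(1/\zeta)\big)$ iterations in the worst case, with or without their finite-difference initial step. For fixed $\delta$ and $\mu$, this count is quadratic in the condition number $L/\mu$. In contrast, the count is at most linear in the condition number for steepest descent with the same line search, and for the MPRP direction with the standard Armijo search.

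*Keywords:* MPRP method; Armijo-type line search; lower bound; worst-case complexity.

## 1. Introduction

Conjugate gradient methods are used in place of steepest descent because they are expected to be less sensitive to ill conditioning. We show that, in the worst case, a well-known descent conjugate gradient method is far more sensitive.

We study the problem

$$\min f(x),\quad x\in\mathbb R^n,$$

where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz. The condition number is $\kappa=L/\mu$. For iterates $x_{k+1}=x_k+\alpha_kd_k$, we write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. All norms are Euclidean.

The Polak–Ribière–Polyak (PRP) method with exact line search converges on this class (Polak & Ribière, 1969). Examples on which classical conjugate gradient methods lose their advantage over steepest descent go back to Nemirovsky & Yudin (1983); see also Karimi & Vavasis (2021). For the PRP method with exact line search, Das Gupta et al. (2023) proved an upper bound of order $\kappa^2$ iterations per digit. They also computed examples, for up to four iterations, on which it does no better than steepest descent.

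To guarantee descent under inexact searches, Zhang et al. (2006a) added a third term to the PRP direction. They paired the resulting MPRP direction with backtracking under the test

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2,\tag{1.1}$$

which had been used by Grippo & Lucidi (1997). They proved $\liminf\|g_k\|=0$ without convexity, and they proposed a finite-difference initial step. Li & Tian (2011) later obtained linear convergence of the MPRP method for uniformly convex functions and $n$-step quadratic convergence of a restarted version. Li & Zhou (2014) obtained local R-linear convergence under the standard Armijo condition. We know of no earlier lower bound for this method that grows faster than linearly in $\kappa$.

We prove such a bound and show that it is tight. For $n\ge3$ and $L\ge C\max\{1,\mu\}$, the worst-case number of iterations per digit has order

$$\frac{L^2}{\delta\mu}.$$

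Steepest descent with the same line search needs only $O(L/\mu+L/\delta)$ iterations per digit. The MPRP direction with the standard Armijo search and fixed parameters needs $O(L/\mu)$. The loss is therefore caused by the combination of the direction with the test (1.1).

Our example is a perturbed cycle. Prescribing a cycle and then fitting a function to it is an idea used by Powell (1984) for non-convex problems, and by Goujaud et al. (2023) for the heavy-ball method on strongly convex problems. Our fitting step is a homogeneous variant of the interpolation argument of Taylor et al. (2017). The new ingredient is a six-step MPRP cycle on a convex level surface whose gradients all have the same positive component in one direction. This allows the minimizer to be placed arbitrarily far from the cycle.

Section 2 states the algorithm. Section 3 gives the upper bound and Section 4 the matching lower bound. Section 5 compares the method with the two alternatives above.

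## 2. Algorithm

The MPRP directions are $d_0=-g_0$ and

$$d_{k+1}=\mathcal M(g_k,g_{k+1},d_k):=-g_{k+1}+\beta_{k+1}d_k-\theta_{k+1}y_k,\tag{2.1}$$

where both coefficients have the usual PRP denominator:

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad\theta_{k+1}=\frac{g_{k+1}^Td_k}{\|g_k\|^2}.$$

The last two terms of (2.1) cancel in the inner product with $g_{k+1}$. Hence

$$g_k^Td_k=-\|g_k\|^2.\tag{2.2}$$

For $\lambda>0$ and an orthogonal matrix $Q$, we also have

$$\mathcal M(\lambda Qg,\lambda Qg',\lambda Qd)=\lambda Q\,\mathcal M(g,g',d).\tag{2.3}$$

**Algorithm 2.1** (Zhang et al., 2006a). The data are $\rho,\delta\in(0,1)$, $\varepsilon>0$ and $x_0$. For $k=0,1,\dots$, as long as $g_k\ne0$:

**Step 1:** Form the MPRP direction $d_k$.

**Step 2:** Find $\alpha_k$ by one of the following searches.

- *Search I.* Take the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ that satisfies (1.1).
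- *Search II.* Take
$$t_k=\frac{\varepsilon\|g_k\|^2}{|d_k^T(g(x_k+\varepsilon d_k)-g_k)|}\tag{2.4}$$
if it is defined and satisfies (1.1). Otherwise use Search I.

**Step 3:** Set $x_{k+1}=x_k+\alpha_kd_k$.

Search II is rule (2.12) of Zhang et al. (2006a). We assume exact arithmetic, and there are no restarts.

**Remark 2.1** On a quadratic with positive definite Hessian $A$, the step $t_k$ is exact and lowers $f$ by $\frac12t_k^2d_k^TAd_k$. Thus Search II accepts the exact step on every $\mu$-strongly convex quadratic if and only if $\delta\le\mu/2$. For such $\delta$ we have $L^2/(\delta\mu)\ge2\kappa^2$.

## 3. Upper bound

**ASSUMPTION A** The function $f$ is $\mu$-strongly convex on $\mathbb R^n$ and its gradient is $L$-Lipschitz, where $\mu>0$ and $L\ge2$.

Let $x^*$ be the minimizer. Put $\Delta_k=f(x_k)-f(x^*)$ and $\omega_k=\|d_k\|/\|g_k\|$. By (2.2), $\omega_k\ge1$. We use the standard inequalities (see Nesterov, 2004, Section 2.1)

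$$\frac{\|g(x+s)-g(x)\|^2}{2L}\le f(x+s)-f(x)-g(x)^Ts\le\frac L2\|s\|^2,\tag{3.1}$$

$$\frac\mu2\|x_k-x^*\|^2\le\Delta_k\le\frac{\|g_k\|^2}{2\mu}.\tag{3.2}$$

Upper bounds on $\Delta_k$ are trivial once $x^*$ is reached, so we assume in their proofs that the gradients are non-zero.

The next lemma combines a sharper form of the estimate in Lemma 3.1 of Zhang et al. (2006a) with an averaging device familiar from the analysis of the BFGS method by Powell (1976).

**LEMMA 3.1** For any step lengths, the MPRP directions satisfy

$$\sum_{j=0}^{k-1}\left(\frac1{\omega_j^2}+\frac{\|y_j\|^2}{\|g_j\|^2}\right)\ge k.$$

**Proof.** The vector $(g^Ty)d-(g^Td)y$ is unchanged when $y$ is replaced by its component orthogonal to $d$. By Bessel's inequality, its norm is therefore at most $\|g\|\|y\|\|d\|$. It is also orthogonal to $g$. Hence (2.1) gives

$$\frac{\omega_{j+1}^2}{\omega_j^2}\le\frac1{\omega_j^2}+\frac{\|y_j\|^2}{\|g_j\|^2}.$$

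The product of the left-hand sides over $j<k$ is $\omega_k^2\ge1$. The arithmetic–geometric mean inequality gives the result. □

**THEOREM 3.2** Under Assumption A, Algorithm 2.1 with either search satisfies

$$\Delta_k\le\exp\left(-\frac{\rho^2\delta\mu}{L^2}\,k\right)\Delta_0.$$

**Proof.** Since $L/2+\delta\le L$, it follows from (2.2) and (3.1) that (1.1) holds for $0<\alpha\le1/(L\omega_k^2)$. The Lipschitz condition gives $t_k\ge1/(L\omega_k^2)$. So both searches yield

$$\alpha_k\ge\frac{\rho}{L\omega_k^2}.\tag{3.3}$$

Put $r_k=\alpha_k\omega_k$. Then $1/\omega_k\le Lr_k/\rho$ and $\|y_k\|/\|g_k\|\le Lr_k$. By Lemma 3.1,

$$\sum_{j<k}r_j^2\ge\frac{\rho^2k}{2L^2}.$$

By (1.1) and (3.2), $\Delta_{j+1}\le(1-2\delta\mu r_j^2)\Delta_j\le\exp(-2\delta\mu r_j^2)\Delta_j$. Multiplying these inequalities proves the claim. □

## 4. Lower bound

We first construct a closed MPRP cycle in $\mathbb R^3$ and a starting point that leads into it. We then perturb the cycle into an orbit that shrinks slowly towards the origin. Finally, we fit a strongly convex function to this orbit and check the line searches.

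Throughout this section $\rho$ is fixed, and all constants depend only on $\rho$. Let

$$e=(0,0,1)^T,\qquad Q=\operatorname{diag}(-1,-1,1),\qquad\mathcal A=\{1,\rho^{-1},\rho^{-2},\dots\}.$$

Vectors orthogonal to $e$ are called *horizontal* and are written with two coordinates. We start from

$$p_1=(5,-3),\qquad p_2=(-16,13),\qquad p_3=(1,7),\qquad p_4=-p_1,$$

$$u_1=\tfrac1{88}(-347,419),\quad u_2=\tfrac1{176}(5299,768),\quad u_3=-\tfrac{25}{1496}(311,383),\quad u_4=-u_1.$$

Their inner products are

$$\big(p_j^Tu_k\big)_{j,k=1}^3=\begin{pmatrix}-34&\frac{24191}{176}&-\frac{10150}{1496}\\[3pt]\frac{10999}{88}&-425&-\frac{75}{1496}\\[3pt]\frac{2586}{88}&\frac{10675}{176}&-50\end{pmatrix}.\tag{4.1}$$

Substitution shows that $u_{k+1}=\mathcal M(p_k,p_{k+1},u_k)$ for $k=1,2,3$, with

$$(\beta_2,\beta_3,\beta_4)=\left(16,-\tfrac1{17},\tfrac9{25}\right),\qquad(\theta_2,\theta_3,\theta_4)=\left(\tfrac{647}{176},\tfrac{427}{2992},\tfrac{203}{1496}\right).\tag{4.2}$$

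These vectors are chosen so that $1+\beta_3+\beta_2\beta_3=0$. This identity will cancel the vertical drift of the cycle.

For parameters $(\tau,\lambda,\gamma_1,\gamma_2,\gamma_3)$, prescribe

$$g_1=\tau p_1+\gamma_1e,\quad g_2=p_2+\gamma_2e,\quad g_3=p_3+\gamma_3e,\quad g_4=\lambda Qg_1,$$

and consider the following linear system for $d_1,\dots,d_4$:

$$d_{k+1}=\mathcal M(g_k,g_{k+1},d_k)\quad(k=1,2,3),\qquad d_4=\lambda Qd_1.\tag{4.3}$$

**LEMMA 4.1** On an open neighbourhood $U$ of $(1,1,0,0,0)$, system (4.3) has a unique solution, which depends smoothly on the parameters. At $(1,1,0,0,0)$ the solution is $d_k=u_k$.

**Proof.** It suffices to show that at this point the homogeneous system

$$d_{k+1}=\frac{(p_{k+1}^Ty_k)d_k-(p_{k+1}^Td_k)y_k}{\|p_k\|^2},\qquad d_4=Qd_1,$$

where $y_k=p_{k+1}-p_k$, has only the zero solution.

We have $e^Td_{k+1}=\beta_{k+1}e^Td_k$ and $\beta_2\beta_3\beta_4\ne1$, so every $d_k$ is horizontal. Also $p_k^Td_k=0$. Thus $d_k=w_kJp_k$ with $w_4=w_1$, where $J$ is the horizontal rotation through a right angle.

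For horizontal vectors, $(g^Ty)Jp-(g^TJp)y=(p^Ty)Jg$. Hence $w_{k+1}=w_k\,p_k^Ty_k/\|p_k\|^2$. The three multipliers are $-9/2$, $-14/17$ and $-17/25$. Their product is not $1$, so all $w_k$ vanish. □

Extend the sequences by $g_{k+3}=\lambda Qg_k$ and $d_{k+3}=\lambda Qd_k$ for $k\ge1$. By (2.3), relations (2.1) and (2.2) hold for all $k\ge1$.

To enter this sequence from a steepest descent step, take one more parameter $\chi>0$ and put

$$v=\frac{\chi g_1-(d_1+g_1)}{\|g_1\|^2},\qquad g_0=\frac v{\|v\|^2},\qquad d_0=-g_0.\tag{4.4}$$

By (2.2), $g_1^Tv=\chi$. So $v\ne0$, and

$$\mathcal M(g_0,g_1,-g_0)=-g_1-\|g_1\|^2v+(g_1^Tv)g_1=d_1.$$

Thus (2.1) holds for $k=0$ as well.

**LEMMA 4.2** There exist $\gamma,\bar\tau,\bar\chi>0$ with $(\bar\tau,1,\gamma,\gamma,\gamma)\in U$, and $a_1,a_2,a_3\in\mathcal A$, with the following properties. Denote by $\bar g_k,\bar d_k$ the vectors for these parameters, and put

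$$\bar z_1=-\tfrac12\sum_{k=1}^3a_k\bar d_k,\quad\bar z_2=\bar z_1+a_1\bar d_1,\quad\bar z_3=\bar z_2+a_2\bar d_2,\quad\bar z_{k+3}=Q\bar z_k\ \ (k\ge1).$$

(i) At these parameters, $e^T\sum_{k=1}^3a_kd_k=0$ and $e^Tg_0=\gamma$. The first left-hand side has non-zero derivative in $\tau$, and the second has non-zero derivative in $\chi$.

(ii) $\bar g_j^T(\bar z_i-\bar z_j)<0$ for all distinct $i,j\in\{1,\dots,6\}$.

(iii) $\bar g_j^T\bar g_0<\|\bar g_0\|^2$ for $j=1,\dots,6$.

**Proof.** Fix $a_2=1$ and $a_1\in\mathcal A$ with $a_1\ge5$. Let $\lambda=1$ and $\gamma_1=\gamma_2=\gamma_3=\gamma$, with $(\tau,\gamma)$ near $(1,0)$. Then $y_1,y_2,y_3$ are horizontal. Hence $e^Td_k=-\gamma D_k$, where the smooth functions $D_k(\tau,\gamma)$ solve

$$D_{k+1}=1+\beta_{k+1}D_k\quad(k=1,2,3),\qquad D_4=D_1.$$

In particular,

$$D_3=\frac{1+\beta_3+\beta_2\beta_3}{1-\beta_2\beta_3\beta_4}.$$

When $\gamma=0$, we have $\beta_3=-1/17$ and $\beta_2=(425+119\tau)/(34\tau^2)$. So at $(\tau,\gamma)=(1,0)$,

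$$(D_1,D_2,D_3)=(1,17,0),\qquad\partial D_3/\partial\tau\ne0.$$

Next, (4.4) gives $e^Tg_0=\gamma E$, where

$$E=\frac{\chi+D_1-1}{\chi^2+W},\qquad W=\frac{\|d_1+g_1\|^2}{\|g_1\|^2}.$$

At $(\tau,\gamma)=(1,0)$ we have $d_1+g_1=\frac{31}{88}(3,5)$, so $W=(31/88)^2\in(1/25,4/25)$. There $E=\chi/(\chi^2+W)$ has positive derivative on $[0,1/5]$, vanishes at $0$ and exceeds $1$ at $1/5$. Hence $E=1$ at some $\chi_*\in(0,1/5)$.

Apply the implicit function theorem to

$$\xi(a_1D_1+D_2)+D_3=0,\qquad E=1,$$

with unknowns $(\tau,\chi)$ and parameters $(\gamma,\xi)$. At $(\tau,\chi,\gamma,\xi)=(1,\chi_*,0,0)$ the Jacobian is triangular with non-zero diagonal. We obtain solutions $(\bar\tau,\bar\chi)\to(1,\chi_*)$ as $(\gamma,\xi)\to0$. Taking $\xi=1/a_3$, we get (i) for all small $\gamma>0$ and large $a_3\in\mathcal A$. In particular, $\bar z_1$ is horizontal and $\bar z_4=\bar z_3+a_3\bar d_3$.

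To verify (ii) and (iii), let $\gamma\to0$ and $a_3\to\infty$. Then $\bar g_k\to p_k$ and $\bar d_k\to u_k$ for $k=1,2,3$.

By the symmetry $Q$, it is enough to prove (ii) for $j\le3$. If also $i\le3$, the limits of $\bar g_j^T(\bar z_i-\bar z_j)$ are as follows.

| | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|
| $j=1$ | | $a_1p_1^Tu_1$ | $a_1p_1^Tu_1+p_1^Tu_2$ |
| $j=2$ | $-a_1p_2^Tu_1$ | | $p_2^Tu_2$ |
| $j=3$ | $-a_1p_3^Tu_1-p_3^Tu_2$ | $-p_3^Tu_2$ | |

All six are negative, by (4.1) and $a_1\ge5$. If $i\ge4$, then $\bar z_i-\bar z_j=a_3\bar d_3+O(1)$. Hence $\bar g_j^T(\bar z_i-\bar z_j)/a_3\to p_j^Tu_3$, which is negative by (4.1).

Property (iii) says that $\bar g_j^Tv<1$. For $j=1,2,3$ these numbers tend to

$$\chi_*,\qquad-\tfrac72\chi_*-\tfrac{31}{176},\qquad-\tfrac8{17}\chi_*-\tfrac{589}{1496}.$$

For $j=4,5,6$ they tend to the negatives of these values. All the limits lie in $(-1,1)$, because $0<\chi_*<1/5$. Any sufficiently small $\gamma>0$ and sufficiently large $a_3$ will therefore do. □

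We fix these data. Property (ii) says that the six points can lie on one level surface of a convex function with gradients $\bar g_j$. We now add the starting point, and an auxiliary point with index $-1$ that will exclude longer first steps. Let $\mathcal I=\{-1,0,\dots,6\}$.

**LEMMA 4.3** There exist $a_0\in\mathcal A$, numbers $\phi_{-1}>\phi_0>0=\phi_1=\dots=\phi_6$ and a vector $\bar g_{-1}$ with $e^T\bar g_{-1}=\gamma$ such that, with

$$\bar z_0=\bar z_1+a_0\bar g_0,\qquad\bar z_{-1}=\bar z_0-\rho^{-1}a_0\bar g_0,$$

we have

$$\phi_i>\phi_j+\bar g_j^T(\bar z_i-\bar z_j)\quad\text{for all distinct }i,j\in\mathcal I.\tag{4.5}$$

**Proof.** By Lemma 4.2(iii), we can choose $M>0$ with $\max_{1\le j\le6}\bar g_j^T\bar g_0<M<\|\bar g_0\|^2$. Put $\phi_0=Ma_0$. For $1\le j\le6$, as $a_0\to\infty$,

$$\bar g_j^T(\bar z_0-\bar z_j)=a_0\bar g_j^T\bar g_0+O(1),\qquad\bar g_0^T(\bar z_j-\bar z_0)=-a_0\|\bar g_0\|^2+O(1).$$

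Together with Lemma 4.2(ii), this gives (4.5) for $i,j\ge0$ when $a_0$ is large.

The horizontal vector $p_0=\bar g_0-\gamma e$ is non-zero, since otherwise equality would hold in Lemma 4.2(iii). For $0\le i\le6$ and large $a_0$,

$$p_0^T(\bar z_i-\bar z_{-1})\ge(\rho^{-1}-1)a_0\|p_0\|^2-O(1)>0.$$

Fix such an $a_0$. Choose $\phi_{-1}>\phi_0$ so large that (4.5) holds for $i=-1$. Then put $\bar g_{-1}=\gamma e-Np_0$, with $N$ so large that (4.5) holds for $j=-1$. □

We now introduce two small parameters. The cycle will be placed at distance about $1/\nu$ from the origin, and its first steps will each lower the function by $\eta$. Put

$$\lambda=(1-6\eta\nu/\gamma)^{1/2},\tag{4.6}$$

and let $a_{k+3}=a_k$ for $k\ge1$. From here on, $o(1)$ refers to $(\nu,\eta)\to(0,0)$, with no restriction on the ratio of $\nu$ to $\eta$.

**LEMMA 4.4** For all sufficiently small $\nu,\eta>0$, there are vectors $x_k,g_k$ $(k\ge-1)$ and $d_k$ $(k\ge0)$ with the following properties, where $F_k=\frac12g_k^Tx_k$.

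(i) $d_0=-g_0$. For $k\ge0$, (2.1) holds and $x_{k+1}=x_k+a_kd_k$. Also $x_{-1}=x_0+\rho^{-1}a_0d_0$.

(ii) $(x_{k+3},g_{k+3},d_{k+3})=(\lambda Qx_k,\lambda Qg_k,\lambda Qd_k)$ for $k\ge1$.

(iii) $F_k=\gamma/(2\nu)-(k-1)\eta$ for $k=1,\dots,4$.

(iv) For $j\in\mathcal I$,
$$x_j=e/\nu+\bar z_j+o(1),\qquad g_j=\bar g_j+o(1),\qquad F_j=\gamma/(2\nu)+\phi_j+o(1).$$

**Proof.** Regard the vectors in (4.3) and (4.4) as functions of the unknowns $(\gamma_1,\gamma_2,\gamma_3,\tau,\chi)$, with $\lambda$ given by (4.6). Put $s=\sum_{k=1}^3a_kd_k$ and

$$z_1=-\frac{s-(e^Ts)e}{1+\lambda},\quad z_2=z_1+a_1d_1,\quad z_3=z_2+a_2d_2,\quad z_0=z_1+a_0g_0.$$

Consider the five equations

$$\begin{aligned}\gamma_k+\nu g_k^Tz_k&=\gamma-2(k-1)\nu\eta\qquad(k=1,2,3),\\ e^Ts&=-\frac{6\eta}{\gamma(1+\lambda)},\\ e^Tg_0+\nu g_0^Tz_0&=\gamma+2\nu\phi_0.\end{aligned}\tag{4.7}$$

They are smooth in the unknowns and in $(\nu,\eta)$. By Lemma 4.2(i), at $\nu=\eta=0$ they are solved by $(\gamma,\gamma,\gamma,\bar\tau,\bar\chi)$, and the Jacobian there is lower triangular with non-zero diagonal. The implicit function theorem gives a solution for all small $(\nu,\eta)$, with $g_k\to\bar g_k$ and $z_k\to\bar z_k$ for $0\le k\le3$.

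Set $x_k=e/\nu+z_k$ for $0\le k\le3$, and define the later points by (ii). By (4.6), the fourth equation says that $e^Ts=(\lambda-1)/\nu$. Since $z_1$ is horizontal,

$$x_4-x_1=\frac{\lambda-1}{\nu}e-(1+\lambda)z_1=s.$$

Hence $x_4=x_3+a_3d_3$, and (ii) gives $x_{k+1}=x_k+a_kd_k$ for all later $k$.

The first three equations give (iii) for $k\le3$, and $F_4=\lambda^2F_1=F_1-3\eta$. The last equation gives $F_0=\gamma/(2\nu)+\phi_0$. Since $(1-\lambda)/\nu=O(\eta)$, property (iv) follows for $0\le j\le6$.

Finally, put $z_{-1}=z_0-\rho^{-1}a_0g_0$ and

$$x_{-1}=e/\nu+z_{-1},\qquad g_{-1}=\frac{\gamma+2\nu\phi_{-1}}{\gamma+\nu\bar g_{-1}^Tz_{-1}}\,\bar g_{-1}.$$

Then $F_{-1}=\gamma/(2\nu)+\phi_{-1}$, and (iv) holds for $j=-1$. □

**LEMMA 4.5** There are constants $K,r,C_1>0$ such that, for all sufficiently small $\nu,\eta>0$, some function $F:\mathbb R^3\to\mathbb R$ has the following properties.

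(i) $F$ is $(\gamma\nu/2)$-strongly convex and positively homogeneous of degree two, and $\nabla F$ is $(K+1)$-Lipschitz. Its minimum is $F(0)=0$.

(ii) $\nabla F(x_k)=g_k$ and $F(x_k)=F_k$ for all $k\ge-1$.

(iii) For $j\in\mathcal I$, $F$ is quadratic on the ball $\|x-x_j\|<r$, with Hessian of norm at most $C_1\nu$.

(iv) $\|\nabla F(x)\|\le C_1\nu\|x\|$ for all $x$.

**Proof.** By (4.5), we can fix $K$ large and $r$ small so that

$$\phi_i-\phi_j-\bar g_j^T(\bar z_i-\bar z_j)-\frac{\|\bar g_i-\bar g_j\|^2}{2K}-r\|\bar g_i-\bar g_j\|>0\tag{4.8}$$

for all distinct $i,j\in\mathcal I$. Let $\mu_0=\gamma\nu/2$, which we may assume is at most $1$. For $j\in\mathcal I$, put

$$h_j=g_j-\mu_0x_j,\qquad v_j=x_j-h_j/K,\qquad m_j=h_j^Tv_j.$$

By Lemma 4.4(iv), $h_j\to\bar h_j:=\bar g_j-\gamma e/2$ and

$$m_j=\frac\gamma{2\nu}+2\phi_j-\gamma e^T\bar z_j-\frac{\|\bar h_j\|^2}K+o(1).\tag{4.9}$$

In particular, $m_j>0$ and $\|h_j\|^2/m_j=O(\nu)$. Define

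$$q_j(v)=\frac{(h_j^Tv)^2}{2m_j},\qquad q(v)=\max_{j\in\mathcal I}q_j(v),$$

$$\Phi(x)=\min_v\Big\{q(v)+\frac K2\|x-v\|^2\Big\},\qquad F(x)=\Phi(x)+\frac{\mu_0}2\|x\|^2.$$

We use the following properties of the Moreau envelope $\Phi$ of a finite convex function $q$ (Moreau, 1965). It is convex and has a $K$-Lipschitz gradient. Moreover, $\nabla\Phi(x)=K(x-v(x))$, where $v(x)$ is the unique point with $K(x-v(x))\in\partial q(v(x))$. The map $x\mapsto v(x)$ is non-expansive.

Since $\Phi$ is non-negative and inherits the homogeneity of $q$, we obtain (i). Since $v(0)=0$, we have $\|v(x)\|\le\|x\|$. Every subgradient of $q$ at $v$ is a convex combination of the vectors $h_jh_j^Tv/m_j$. This gives (iv).

For bounded $w$, we have $q_j(v_j+w)=m_j/2+h_j^Tw+O(\nu)$. The differences $v_i-v_j$ are bounded. Using (4.9), we obtain, uniformly for $\|w\|\le r$,

$$\begin{aligned}q_i(v_i+w)-q_j(v_i+w)&=\frac{m_i-m_j}2-h_j^T(v_i-v_j)+(h_i-h_j)^Tw+o(1)\\&=\phi_i-\phi_j-\bar g_j^T(\bar z_i-\bar z_j)-\frac{\|\bar g_i-\bar g_j\|^2}{2K}+(\bar g_i-\bar g_j)^Tw+o(1).\end{aligned}$$

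By (4.8), this is positive for $j\ne i$ and small $\nu,\eta$. Hence $q=q_i$ on the ball of radius $r$ about $v_i$.

Let $A_i=I+h_ih_i^T/(Km_i)$. Then $A_iv_i=x_i$ and $\|A_i^{-1}\|\le1$. If $\|x-x_i\|<r$, the point $v=A_i^{-1}x$ satisfies $\|v-v_i\|<r$ and $K(x-v)=\nabla q_i(v)=\nabla q(v)$. Therefore

$$\nabla F(x)=\mu_0x+\frac{h_ih_i^TA_i^{-1}x}{m_i}\qquad\text{for }\|x-x_i\|<r.$$

This proves (iii) and shows that $\nabla F(x_i)=g_i$ for $i\in\mathcal I$. For $k\ge1$ we have $x_{k+6}=\lambda^2x_k$ and $g_{k+6}=\lambda^2g_k$, so homogeneity gives $\nabla F(x_k)=g_k$ for all $k$. Euler's identity then gives $F(x_k)=F_k$. □

It remains to show that both line searches select the prescribed steps.

**LEMMA 4.6** There are constants $B>0$ and $0<b_0<b_1$ such that, for all sufficiently small $\nu,\eta>0$ and all $k\ge0$:

(i) $F(x_k+a_kd_k)<F(x_k)-(\eta/B)\,a_k^2\|d_k\|^2$.

(ii) $F(x_k+ad_k)>F(x_k)$ for all $a\ge a_k/\rho$.

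(iii) For every $b>0$ outside $(b_0,b_1)$,
$$T_k(b):=\frac{b\|g_k\|^2}{d_k^T(\nabla F(x_k+bd_k)-g_k)}\ge\frac{a_k}\rho.$$

**Proof.** By homogeneity, it suffices to treat $0\le k\le6$. For these $k$, the vectors $g_k$ and $d_k$ have non-zero limits, and $\nu\|x_k\|$ is bounded.

(i) The decrease $F_k-F_{k+1}$ equals $\eta$ for $k=1,2,3$ and $\lambda^2\eta$ for $k=4,5,6$. For $k=0$ it tends to $\phi_0>0$. In each case it is at least $\eta/2$ when $\nu,\eta$ are small. Choose $B$ with $a_k^2\|d_k\|^2<B/2$.

(ii) For $k=0$, we have $F(x_0+\rho^{-1}a_0d_0)=F_{-1}>F_0$, and convexity covers larger $a$. For $1\le k\le6$, Lemma 4.2(ii) gives

$$a_kg_{k+1}^Td_k\to\bar g_{k+1}^T(\bar z_{k+1}-\bar z_k)>0,$$

where $\bar g_7=\bar g_1$ and $\bar z_7=\bar z_1$. By convexity, for $a\ge a_k/\rho$ and small $\nu,\eta$,

$$F(x_k+ad_k)\ge F_{k+1}+(a-a_k)g_{k+1}^Td_k\ge F_k-\eta+(\rho^{-1}-1)a_kg_{k+1}^Td_k>F_k.$$

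(iii) The denominator is positive by strong convexity. Choose $b_0$ with $b_0\|d_k\|<r$. For $b\le b_0$, Lemma 4.5(iii) gives $1/T_k(b)=O(\nu)$. For every $b>0$, Lemma 4.5(iv) gives

$$\frac1{T_k(b)}\le\frac{\|d_k\|\big(C_1\nu\|x_k\|+C_1\nu b\|d_k\|+\|g_k\|\big)}{b\|g_k\|^2}\le C_2\Big(\nu+\frac1b\Big)$$

with a constant $C_2$. It suffices to take $b_1$ large and $\nu$ small. □

We can now prove the main result.

**THEOREM 4.7** For every $\rho\in(0,1)$ there is a constant $C\ge2$ with the following property. Let $\delta\in(0,1)$, $\varepsilon>0$, $\mu>0$ and $L\ge C\max\{1,\mu\}$. Then there exist a function $f:\mathbb R^3\to\mathbb R$ satisfying Assumption A and a point $x_0\ne x^*$ for which Searches I and II generate the same iterates, and for all $k\ge0$,

$$\Delta_k\ge\frac12\exp\left(-\frac{C\delta\mu}{L^2}\,k\right)\Delta_0,\qquad\|g(x_k)\|\ge\frac1C\exp\left(-\frac{C\delta\mu}{L^2}\,k\right)\|g(x_0)\|.\tag{4.10}$$

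**Proof.** Put $c=\rho^2b_0/(b_1(K+1))$. The interval $[cL,\,L/(K+1)]$ contains two integer powers of $\rho$ whose ratio exceeds $b_1/b_0$. At least one of them, call it $\sigma$, satisfies $\varepsilon\sigma\notin(b_0,b_1)$. Set

$$\nu=\frac{2\mu}{\gamma\sigma},\qquad\eta=\frac{B\delta}\sigma.$$

Since $\sigma\ge cC\max\{1,\mu\}$, a large $C$ ensures that Lemmas 4.4–4.6 apply. It also ensures that $\sigma\ge\max_ka_k$, $\lambda^2\ge1/2$ and $F_1\ge F_0/2$. By Lemma 4.5(i), the function $f=\sigma F$ satisfies Assumption A.

We show by induction that Algorithm 2.1, started at $x_0$, has iterates $x_k$ and directions $\sigma d_k$. This holds for $k=0$. Suppose that it holds for $k$. In terms of $a=\sigma\alpha$, test (1.1) reads

$$F(x_k+ad_k)\le F(x_k)-(\eta/B)\,a^2\|d_k\|^2.$$

The number $a_k/\sigma$ belongs to $\{1,\rho,\rho^2,\dots\}$. By Lemma 4.6(i) and (ii), it passes the test and every larger member of this set fails. So Search I returns $a_k/\sigma$.

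The trial step (2.4) satisfies $\sigma t_k=T_k(\varepsilon\sigma)$. By Lemma 4.6(ii) and (iii) it is rejected, so Search II also returns $a_k/\sigma$. The next iterate is therefore $x_{k+1}$. By Lemma 4.5(ii) and (2.3), the next direction is $\sigma d_{k+1}$. This completes the induction.

For $k\ge1$ we have $F_{k+1}\ge F_{k+3}=\lambda^2F_k$. Hence $\Delta_k\ge\frac12\lambda^{2k}\Delta_0$. By Lemma 4.4(ii) and (iv), $\|g_k\|\ge c'\lambda^k\|g_0\|$ for a constant $c'>0$. Finally,

$$1-\lambda^2=\frac{6\eta\nu}\gamma=\frac{12B\delta\mu}{\gamma^2\sigma^2}\le\frac{12B}{\gamma^2c^2}\cdot\frac{\delta\mu}{L^2},$$

and $\lambda^2\ge\exp(-2(1-\lambda^2))$ because $\lambda^2\ge1/2$. Enlarging $C$ gives (4.10). □

**COROLLARY 4.8** Let $n\ge3$, $L\ge C\max\{1,\mu\}$ and $0<\zeta\le1/4$. Over all functions satisfying Assumption A and all starting points, the worst-case number of iterations that Algorithm 2.1, with either search, needs to reach $\Delta_k\le\zeta\Delta_0$ is

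$$\Theta\left(\frac{L^2}{\delta\mu}\log\frac1\zeta\right).$$

The implied constants depend only on $\rho$.

**Proof.** Combine Theorems 3.2 and 4.7. If $n>3$, add $\mu/2$ times the sum of squares of the extra variables to $f$, and start those variables at zero. □

**Remark 4.1** For any finite number $N$ of iterations, the example can be made $C^\infty$. Convolve $f$ with an even mollifier of small support. This preserves Assumption A. It also preserves the gradients at $x_0,\dots,x_N$, because $f$ is quadratic near these points. Each of the finitely many tests (1.1) was passed or failed strictly, so the iterates $x_0,\dots,x_N$ are unchanged. The first bound in (4.10) then holds for $k\le N$ with $1/3$ in place of $1/2$.

**Remark 4.2** The slow progress is not caused by directions nearly orthogonal to the gradient. We have $\|u_k\|<\frac32\|p_k\|$ for $k=1,2,3$. By taking $\gamma$, $1/a_3$, $\nu$ and $\eta$ small, we can therefore arrange $-g_k^Td_k\ge\frac23\|g_k\|\|d_k\|$ for all $k$. A restart triggered by an angle test with cosine threshold below $2/3$ would never take place.

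## 5. Comparison with related methods

The first experiment of Zhang et al. (2006a) compares Algorithm 2.1 with steepest descent and with the MPRP direction under the standard Armijo search. We make a similar comparison in the worst case, changing one ingredient at a time.

**THEOREM 5.1** Let Assumption A hold, and use $d_k=-g_k$ in Algorithm 2.1 with either search. Then $\Delta_{k+m}\le\Delta_k/2$ whenever $m\ge(L/\rho)(2/\mu+1/\delta)$.

**Proof.** The proof of (3.3) gives $\alpha_j\ge\rho/L$. By convexity and (1.1),

$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-\frac{2\rho}L\Delta_j+\frac{\Delta_j-\Delta_{j+1}}\delta.$$

Sum over $k\le j<k+m$. By (3.2) and the monotonicity of $\Delta_j$,

$$\frac{2\rho m}L\Delta_{k+m}\le\Big(\frac2\mu+\frac1\delta\Big)\Delta_k.\qquad\square$$

Next we keep the direction and replace (1.1) by

$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2,\tag{5.1}$$

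where $\delta_1\in(0,1)$ and $\delta_2\in[0,1)$. For $\delta_2=0$ this is the standard Armijo test. The form with both terms was used by Zhang et al. (2006b) for a modified Fletcher–Reeves method.

**THEOREM 5.2** Under Assumption A, Algorithm 2.1 with Search I and test (5.1) satisfies

$$\Delta_k\le\exp\left(-\frac{2\rho\delta_1(1-\delta_1)\mu}{3L}\,k\right)\Delta_0.$$

**Proof.** By (3.1), test (5.1) holds for $0<\alpha\le(1-\delta_1)/(L\omega_j^2)$. Hence $\omega_j^{-2}\le L\alpha_j/(\rho(1-\delta_1))$. The left inequality in (3.1), together with $f(x_{j+1})\le f(x_j)$, gives $\|y_j\|^2\le2L\alpha_j\|g_j\|^2$. By Lemma 3.1,

$$\sum_{j<k}\alpha_j\ge\frac{\rho(1-\delta_1)k}{3L}.$$

By (5.1) and (3.2), $\Delta_{j+1}\le\exp(-2\delta_1\mu\alpha_j)\Delta_j$, and the result follows. □

For fixed $\rho$ and $\delta_1$, and in the range of Corollary 4.8, the worst-case numbers of iterations per digit are as follows.

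| Direction | Test | Iterations per digit |
|---|---|---|
| Steepest descent | (1.1) | $O(L/\mu+L/\delta)$ |
| MPRP | (5.1) | $O(L/\mu)$ |
| MPRP | (1.1) | $\Theta(L^2/(\delta\mu))$ |

Thus the worst-case count of Algorithm 2.1 exceeds that of steepest descent with the same line search by a factor of order at least $L/(\mu+\delta)$. When $\delta\le\mu/2$, as is needed to accept exact steps on all quadratics of the class, this factor has order $\kappa$. Adding the standard Armijo term to (1.1) removes the loss.

The example uses a non-quadratic function and a specially chosen starting point, and we have not tried to make $C$ small. We do not know whether the same loss occurs for quadratics, in two variables, or from an open set of starting points.

## REFERENCES

DAS GUPTA, S., FREUND, R. M., SUN, X. A. & TAYLOR, A. (2023) Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

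GOUJAUD, B., TAYLOR, A. & DIEULEVEUT, A. (2023) Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

GRIPPO, L. & LUCIDI, S. (1997) A globally convergent version of the Polak–Ribière conjugate gradient method. *Math. Program.*, **78**, 375–391.

KARIMI, S. & VAVASIS, S. (2021) Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.

LI, D.-H. & TIAN, B.-S. (2011) n-step quadratic convergence of the MPRP method with a restart strategy. *J. Comput. Appl. Math.*, **235**, 4978–4990.

LI, L. & ZHOU, W. (2014) On the convergence properties of the modified Polak–Ribière–Polyak method with the standard Armijo line search. *ANZIAM J.*, **55**, E79–E89.

MOREAU, J.-J. (1965) Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, **93**, 273–299.

NEMIROVSKY, A. S. & YUDIN, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

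NESTEROV, Y. (2004) *Introductory Lectures on Convex Optimization*. Kluwer.

POLAK, E. & RIBIÈRE, G. (1969) Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle*, **3**, 35–43.

POWELL, M. J. D. (1976) Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *Nonlinear Programming*, SIAM–AMS Proceedings, vol. 9, pp. 53–72.

POWELL, M. J. D. (1984) Nonconvex minimization calculations and the conjugate gradient method. *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066. Springer, pp. 122–141.

TAYLOR, A. B., HENDRICKX, J. M. & GLINEUR, F. (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, **161**, 307–345.

ZHANG, L., ZHOU, W. & LI, D.-H. (2006a) A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.*, **26**, 629–640.

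ZHANG, L., ZHOU, W. & LI, D.-H. (2006b) Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. *Numer. Math.*, **104**, 561–572.
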